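\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{{\rm F}}
\newcommand{\anc}{{\rm anc}}
\newcommand{\mt}{\widetilde{m}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\title{Exact Equivalence of Collaborative and Centralized Data Analysis\\ without a Common Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative data analysis, each user reduces the dimensionality of its data by a private map, and an analyst aligns the results.
This procedure is known to be equivalent to a centralized analysis when all the maps are linear with the same range.
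Maps fitted to different datasets rarely have this property.
This paper obtains exact equivalence when the ranges are only close, and determines its cost.
Suppose that $c$ users prefer $k$-dimensional subspaces of $\R^m$ at mutual distance at most $\delta$.
In the accuracy analysis, we show that intermediate representations of dimensionality $O(k+km\delta^2\varepsilon^{-2}\min\{\log c,m\})$ reproduce exactly a centralized analysis whose reduction is $\varepsilon$-close to a preferred one.
The users share only a data-independent random seed.
In the optimality analysis, we prove that this dimensionality, capped at $m$, is necessary up to an absolute constant for every one-shot choice of linear maps, whenever $c\ge\max\{2,\log^2k\}$.
\end{abstract}

\section{Introduction}
\subsection{Background}
Collaborative data analysis \cite{IS,IYS} allows several institutions to train one model after a single upload.
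User $i$ applies a private matrix $F_i$ to its data and to a common anchor dataset.
From the images of the anchor dataset, an analyst computes matrices $G_i$ that bring all the uploads into one coordinate system.

The basic accuracy guarantee is due to Imakura, Bogdanova, Yamazoe, Omote and Sakurai \cite[Theorem~1]{IBYOS}.
They showed that, if the anchor dataset preserves the rank of $F_i$ and
\begin{equation}
  \cR(F_1)=\cR(F_2)=\dots=\cR(F_c),
  \label{eq:common}
\end{equation}
then the products $F_iG_i$ coincide.
The predictions are then those of a centralized analysis with the dimensionality reduction $F_1G_1$.

An arbitrarily small perturbation destroys condition \eqref{eq:common}.
For example, users who apply principal component analysis (PCA) to different samples of one population obtain nearby subspaces, but not identical ones.
They could agree on a subspace by exchanging their maps, but the protocol keeps the maps private and has no round for such an exchange.
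It is therefore natural to ask whether exact equivalence is possible for nearby subspaces, and how many dimensions the users must disclose to obtain it.

\subsection{Main purposes and contributions}
This paper answers both questions.
Each user starts from a preferred reduction $V_i\in\R^{m\times k}$ with orthonormal columns.
With $P_i=V_iV_i^\T$, we replace \eqref{eq:common} by
\begin{equation}
  \|P_i-P_j\|_2\le\delta\quad\text{for all }i,j.
  \label{eq:close}
\end{equation}
Throughout, $c\ge2$, logarithms are natural, and
\[
  L=\min\{\log(2c),m\}.
\]
Let $\mt^*$ be the least intermediate dimensionality that permits, with probability $3/4$, exact equivalence to a centralized analysis whose reduction $B$ satisfies $\|B-V_1\|_2\le\varepsilon$.
Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}
  \mt^*=\Theta\left(\min\left\{m,\ k+\frac{kmL\delta^2}{\varepsilon^2}\right\}\right)
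  \label{eq:main}
\end{equation}
for $0\le\delta\le1$, $0<\varepsilon\le1/16$ and $c\ge\max\{2,\log^2k\}$, with absolute constants.
The setting of \cite{IBYOS} is the endpoint $\delta=0$, where $\mt^*=k$.
The contributions are the following.
\begin{itemize}
\item We construct maps $F_i$ and $G_i$ that attain \eqref{eq:main} with the usual single upload (Theorem~\ref{thm:upper}).
\item We show that $O(k)$ dimensions already give exact equivalence with $\|XB-XV_1\|_\F=O(\delta\sqrt{kL})\|X\|_\F$ on the dataset $X$, for $\delta^2L\le1$. This bound does not grow with $m$ for a fixed number of users (Theorem~\ref{thm:upper}).
\item We prove the lower bound in \eqref{eq:main}, including the factors $k$ and $L$. It allows a different rule for each user, unlimited shared randomness, and an unrestricted analyst (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}
The closest refinement of \cite{IBYOS} is by Nosaka, Suetake, Takano and Yoshise \cite{ODC}.
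For orthonormal $F_i$, they align by solving orthogonal Procrustes problems and prove agreement up to one common orthogonal transformation.
Their guarantee still assumes \eqref{eq:common}.
The exact alignment in \cite{GDP} concerns full-dimensional rigid motions.
Kawakami, Takano and Imakura \cite{KTI} and Suetake et al.\ \cite{Kernel} handle general maps by optimizing the agreement on the anchor dataset, using generalized eigenvalue problems and kernels, respectively.
The relation between such multi-view alignment and the intersection of subspaces is known from generalized canonical correlation analysis \cite{SKS}.
Our preliminary Theorem~\ref{thm:criterion} is an elementary form of that relation.

Obtaining identical outputs from nearby inputs is the purpose of correlated sampling \cite{KT,Hol}.
We use the rejection coupling and its multi-party agreement bound, as presented by Angel and Spinka \cite{AS}, and apply it to a randomized range finder \cite{HMT}.
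Adding noise and then using correlated sampling is an established technique in replicable learning \cite{Bun}.
Lower bounds in that area are known for mean estimation \cite{Hop} and rank-one PCA \cite{SDPI}.
They concern two executions that must return the same answer.
Here, $c$ users may return different subspaces, and only the intersection must contain a good answer.

Our lower bound uses the Harder--Narasimhan filtration \cite{HN}, whose analogue for submodular set functions is the principal partition \cite{Fuj}.
It also uses a Lipschitz property of Gaussian smoothing \cite{Sal}, and integration by parts against a score function, as in lower bounds for differential privacy \cite{CWZ}.
To our knowledge, their combination in Section~\ref{sec:lower} and the trade-off \eqref{eq:main} are new.

\section{Collaborative data analysis}
\subsection{Distributed data and notation}
The rows of a dataset $X\in\R^{n\times m}$ are divided among $c$ users.
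User $i$ holds a block $X_i$, its labels $Y_i$, and a preferred reduction $V_i$, which may depend on them.

We write $\cR(A)$ for the column space of $A$, $A^\dagger$ for its pseudo-inverse, and $P_\cS$ for the orthogonal projector onto a subspace $\cS$.
Inner products, gradients and Lipschitz constants on matrix spaces refer to the Frobenius norm.
The symbols $C,C_0,C_1,\gamma$ denote positive absolute constants, and $C,\gamma$ may change between occurrences.

\subsection{Outline of the collaborative data analysis}
\subsubsection{Training phase}
The users share an anchor dataset $X^\anc\in\R^{r\times m}$.
User $i$ chooses $F_i\in\R^{m\times\mt}$ and uploads $\widetilde X_i=X_iF_i$, $\widetilde X_i^\anc=X^\anc F_i$ and $Y_i$.
The analyst chooses a target $Z\in\R^{r\times k}$ and sets
\begin{equation}
  G_i=(\widetilde X_i^\anc)^\dagger Z,
  \label{eq:ls}
\end{equation}
which minimizes $\sum_i\|Z-\widetilde X_i^\anc G_i\|_\F^2$.
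A model $h$ is then trained on the stacked blocks $\widetilde X_iG_i$.

\subsubsection{Prediction phase}
User $i$ receives $G_i$ and $h$, and predicts $h(\bm x^\T F_iG_i)$ for a sample $\bm x$.
We say that the procedure is \emph{exactly equivalent} to the centralized analysis with reduction $B$ if
\begin{equation}
  F_1G_1=F_2G_2=\dots=F_cG_c=B.
  \label{eq:equiv}
\end{equation}
This is the conclusion established in \cite{IBYOS}.
Under \eqref{eq:equiv}, the training matrix is $XB$ and every user predicts $h(\bm x^\T B)$, for every learning method and every test sample.

\section{Accuracy analysis}
\subsection{A criterion for equivalence}
Equivalence is governed by the intersection
\[
  \cW=\bigcap_{i=1}^c\cR(F_i).
\]

\begin{theorem}\label{thm:criterion}
{\rm (a)} Suppose that $X^\anc$ is injective on $\cR(F_1)+\cR(F_i)$ for each $i$.
Then $\bigcap_i\cR(\widetilde X_i^\anc)=X^\anc\cW$.
If the columns of $Z$ lie in this space, then \eqref{eq:ls} gives \eqref{eq:equiv} with $X^\anc B=Z$.

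{\rm (b)} Suppose that arbitrary functions $g_i$ and $b$ satisfy $g_i(\bm x^\T F_i)=b(\bm x)$ for all $i$ and all $\bm x\in\R^m$.
Then $b(\bm x)=b(P_\cW\bm x)$.
In particular, $b(\bm x)=\bm x^\T B$ requires $\cR(B)\subset\cW$.
\end{theorem}

\begin{proof}
(a) If the vectors $X^\anc F_i\bm v_i$ are all equal, injectivity gives $F_i\bm v_i=F_1\bm v_1$ for all $i$, and this vector lies in $\cW$.
Hence $\bigcap_i\cR(\widetilde X_i^\anc)\subset X^\anc\cW$, and the reverse inclusion is immediate.
For the stated $Z$ we have $X^\anc F_iG_i=Z$, and the same argument applies to each column.

(b) The function $b$ is invariant under translations by each $\cR(F_i)^\perp$, and hence by their sum $\cW^\perp$.
\end{proof}

Under the hypotheses of \cite[Theorem~1]{IBYOS}, the injectivity holds and the target used there spans $X^\anc\cW$.
Thus (a) contains that theorem.
Part (b) shows why the users cannot simply take $F_i=V_i$.
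If two of the ranges meet only at zero, every predictor common to all users is constant, however small $\delta$ is.

\subsection{Construction of the mapping functions}
Let $\delta>0$ be a publicly known bound in \eqref{eq:close}, and put
\[
  N=\mt-k,\qquad\sigma=60\,\delta\sqrt{kL}.
\]
Each user appends to $V_i$ a list of $N$ noisy random vectors from $\cR(V_i)$.
The noise is coupled so that many of these vectors are the same for all users.

Let $q$ be the density of $\mathcal N(0,\sigma^2I_m)$.
Independently for $j=1,\dots,N$, the shared seed supplies a vector $\bm\omega_j\sim\mathcal N(0,I_m)$.
Given $\bm\omega_j$, it also supplies independent points $(\bm a_{jt},\eta_{jt})$, $t\ge1$, uniform on the finite-volume set
\[
  \Bigl\{(\bm a,\eta)\in\R^m\times\R:\ 0\le\eta\le\max_{\|\bm y\|_2\le\|\bm\omega_j\|_2}q(\bm a-\bm y)\Bigr\}.
\]
User $i$ sets $\bm w_{ij}=\bm a_{jt}$ for the first $t$ with $\eta_{jt}\le q(\bm a_{jt}-P_i\bm\omega_j)$, and takes
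\begin{equation}
  F_i=[V_i,\bm w_{i1},\dots,\bm w_{iN}].
  \label{eq:F}
\end{equation}
This is rejection sampling.
Hence, given $\bm\omega_j$, the vector $\bm w_{ij}$ has law $\mathcal N(P_i\bm\omega_j,\sigma^2I_m)$.

We take an anchor dataset with orthonormal columns, which the users can obtain from any shared matrix of rank $m$.
Let $U=X^\anc V_1$ be the first $k$ columns of $\widetilde X_1^\anc$, and let $\Pi$ be the orthogonal projector onto $\bigcap_i\cR(\widetilde X_i^\anc)$.
The analyst uses
\begin{equation}
  Z=\Pi U(U^\T\Pi U)^{-1},
  \label{eq:Z}
\end{equation}
and reports failure if the inverse does not exist.
Theorem~\ref{thm:criterion} gives $\Pi=X^\anc P_\cW(X^\anc)^\T$.
Thus, unless failure is reported, \eqref{eq:equiv} holds with
\begin{equation}
  B=P_\cW V_1(V_1^\T P_\cW V_1)^{-1}.
  \label{eq:B}
\end{equation}
Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
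\caption{Collaborative data analysis without a common range}
\label{alg}
\centering
\begin{tabular}{rlcl}
 & \multicolumn{1}{c}{\it user $i$} && \multicolumn{1}{c}{\it analyst}\\
\cmidrule{2-2}\cmidrule{4-4}
1: & Obtain $X^\anc$ and the shared seed &&\\
2: & Form $F_i$ from $V_i$ by \eqref{eq:F} &&\\
3: & Upload $X_iF_i$, $X^\anc F_i$, $Y_i$ & $\rightarrow$ & Collect the uploads\\
4: & && Form $Z$ by \eqref{eq:Z} and $G_i$ by \eqref{eq:ls}\\
5: & && Train $h$ on the blocks $\widetilde X_iG_i$\\
6: & Predict $h(\bm x^\T F_iG_i)$ & $\leftarrow$ & Send $G_i$ and $h$
\end{tabular}
\end{algorithm}

\subsection{Theoretical evaluation for accuracy}
We use three standard facts.
\begin{itemize}
\item[(F1)] If $\bm z$ is standard Gaussian and $\zeta$ is $\mu$-Lipschitz, then $\E e^{\zeta(\bm z)}\le e^{\E\zeta(\bm z)+\mu^2/2}$ and $\Pr\{\zeta(\bm z)>\E\zeta(\bm z)+t\mu\}\le e^{-t^2/2}$ for $t\ge0$ \cite[Theorems~5.5 and 5.6]{BLM}.
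\item[(F2)] For a standard Gaussian $a\times b$ matrix with $a\ge b$, and $t\ge0$, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DS}.
\item[(F3)] Let $\bm\xi_1,\dots,\bm\xi_N\in\R^k$ be i.i.d.\ with sub-Gaussian norm bounded by an absolute constant.
If $N\ge Ck$, then $\|N^{-1}\sum_j\bm\xi_j\bm\xi_j^\T-\E\bm\xi_1\bm\xi_1^\T\|_2\le1/72$ with probability at least $1-2e^{-\gamma N}$ \cite[Remark~5.40]{Ver}.
\end{itemize}
We first estimate how often a column is common to all users.

\begin{lemma}\label{lem:agree}
If \eqref{eq:close} holds and $0<\delta^2L\le1$, then $\Pr\{\bm w_{1j}=\dots=\bm w_{cj}\}\ge3/4$ for each $j$.
\end{lemma}

\begin{proof}
Drop the index $j$ and condition on $\bm\omega$.
Put $D_i=P_i-P_1$, $\bm d_i=D_i\bm\omega/\sigma$ and $q_i(\bm a)=q(\bm a-P_i\bm\omega)$.
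The first point below the graph of $\max_iq_i$ is uniform below that graph.
If it also lies below $\min_iq_i$, all users select it.
They therefore agree with probability at least $\int\min_iq_i\big/\int\max_iq_i$.

Let $\bm z$ be an independent standard Gaussian vector, and put $w=\E_{\bm z}\max_i\bm z^\T\bm d_i$ and $\mu=\max_i\|\bm d_i\|_2$.
At $\bm a=P_1\bm\omega+\sigma\bm z$ we have $q_i/q_1=\exp(\bm z^\T\bm d_i-\|\bm d_i\|_2^2/2)$.
By (F1), Jensen's inequality and the symmetry of $\bm z$,
\[
  \int\max_iq_i\le e^{w+\mu^2/2},\qquad\int\min_iq_i\ge e^{-w-\mu^2/2}.
\]
The conditional probability of disagreement is thus at most $2w+\mu^2$.

To average over $\bm\omega$, we use two bounds, valid for fixed vectors $\bm v_i$ and fixed matrices $A_i$ of rank at most $2k$:
\begin{equation}
  \E\max_{i\le c}\bm z^\T\bm v_i\le\sqrt{2L}\max_i\|\bm v_i\|_2,\qquad
  \E\max_{i\le c}\|A_i\bm z\|_2^2\le8kL\max_i\|A_i\|_2^2.
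  \label{eq:max}
\end{equation}
The first follows from the usual $\sqrt{2\log c}$ bound for Gaussian maxima and from $\E\|\bm z\|_2\le\sqrt m$.
For the second, assume $\|A_i\|_2\le1$.
Then $\E\exp(\|A_i\bm z\|_2^2/4)\le2^k$, so the expectation is at most $4(\log c+k)$.
It is also at most $m$, and the smaller bound is at most $8kL$.
In particular, $\E\mu^2\le8kL\delta^2/\sigma^2$.

Let $Q=I-P_1$.
Since $\|QP_i\|_2\le\delta$, we have $\|QP_iQ\|_2\le\delta^2$.
Moreover,
\[
  \bm z^\T D_i\bm\omega=\bm z^\T D_iP_1\bm\omega+(P_1\bm z)^\T D_iQ\bm\omega+\bm z^\T QP_iQ\bm\omega.
\]
Apply \eqref{eq:max} to the three terms, conditioning on $\bm\omega$, $\bm z$ and $\bm\omega$, respectively.
Since $\E\|P_1\bm z\|_2=\E\|P_1\bm\omega\|_2\le\sqrt k$, we obtain
\[
  \sigma\,\E w\le2\delta\sqrt{2kL}+\delta^2\sqrt{2L}\sqrt{8kL}\le7\delta\sqrt{kL},
\]
where the last step uses $\delta\sqrt L\le1$.
The probability of disagreement is at most $14/60+8/3600<1/4$.
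\end{proof}

The lemma leads to exact equivalence under \eqref{eq:close}.

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:close} holds, $0<\delta^2L\le1$ and $C_0k\le\mt\le m/2$.
Fix any matrix $X$ with $m$ columns.
With probability at least $1-5e^{-\gamma\mt}$ over the seed, Algorithm~\ref{alg} is exactly equivalent to the centralized analysis with a reduction $B\in\R^{m\times k}$ satisfying
\begin{align}
  \|B-V_1\|_2&\le C\delta\sqrt{kmL/\mt},\label{eq:op}\\
  \|XB-XV_1\|_\F&\le C\delta\sqrt{kL}\,\|X(I-P_1)\|_\F.\label{eq:data}
\end{align}
\end{theorem}

\begin{proof}
We take $C_0\ge2$, so that $N\ge\mt/2$.
Write $\bm w_{1j}=P_1\bm\omega_j+\sigma\bm z_j$.
The matrix $\Gamma=[\bm z_1,\dots,\bm z_N]$ is standard Gaussian and independent of the $\bm\omega_j$.
Let $S$ be the set of indices $j$ on which all users agree.
Put $W=[\bm w_{1j}]_{j\in S}$ and $H=V_1^\T W$, and note that $\cR(W)\subset\cW$.

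The vectors $\bm h_j=V_1^\T\bm w_{1j}/\sqrt{1+\sigma^2}$ are standard Gaussian in $\R^k$.
The vectors $\bm\xi_j=1_{\{j\in S\}}\bm h_j$ are i.i.d., and they are sub-Gaussian because $|\bm v^\T\bm\xi_j|\le|\bm v^\T\bm h_j|$.
For a unit vector $\bm v$, Lemma~\ref{lem:agree} and the Cauchy--Schwarz inequality give
\[
  \E(\bm v^\T\bm\xi_j)^2\ge1-\bigl(\E(\bm v^\T\bm h_j)^4\Pr\{j\notin S\}\bigr)^{1/2}\ge1-\sqrt3/2>1/8.
\]
Hence, for large enough $C_0$, the following bounds hold together with the stated probability:
\begin{equation}
  HH^\T\succeq\frac N9I,\quad
  \|\Gamma\|_2\le3\sqrt m,\quad
  \sigma_{\min}(Q\Gamma)\ge\frac{\sqrt m}8,\quad
  \|XQ\Gamma\|_\F\le2\sqrt N\|XQ\|_\F.
  \label{eq:events}
\end{equation}
The first follows from (F3), and the second from (F2).
The third also follows from (F2), since $Q\Gamma$ has the singular values of a standard Gaussian $(m-k)\times N$ matrix and $\sqrt{m-k}-\sqrt N\ge(m-\mt)/(2\sqrt m)\ge\sqrt m/4$.
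The fourth follows from (F1), since $\|XQ\Gamma\|_\F$ has mean at most $\sqrt N\|XQ\|_\F$ and is $\|XQ\|_\F$-Lipschitz in $\Gamma$.

Assume \eqref{eq:events}, and set $B_0=WH^\dagger$.
Then $\cR(B_0)\subset\cW$ and $V_1^\T B_0=I$.
With $\Gamma_S=[\bm z_j]_{j\in S}$,
\[
  \|B_0-V_1\|_2=\|QB_0\|_2=\sigma\|Q\Gamma_SH^\dagger\|_2\le9\sigma\sqrt{m/N}.
\]
Since $V_1^\T P_\cW B_0=I$, the matrix $P_\cW V_1$ has rank $k$.
The analyst therefore does not report failure, and \eqref{eq:equiv} holds with $B$ as in \eqref{eq:B}.

Now $V_1^\T(B_0-B)=0$, and \eqref{eq:B} then gives $B^\T(B_0-B)=0$.
Thus $(B-V_1)\bm v$ is orthogonal to $(B_0-B)\bm v$ for every $\bm v$.
It follows that $\|B-V_1\|_2\le\|B_0-V_1\|_2\le9\sigma\sqrt{m/N}$, which is \eqref{eq:op}.

Finally, $\cR(B)\subset\cR(F_1)$ and $QF_1=[0,\sigma Q\Gamma]$.
Hence $B-V_1=QB=Q\Gamma A$ for some $A\in\R^{N\times k}$.
The third bound in \eqref{eq:events} gives $\|A\|_2\le72\sigma/\sqrt N$.
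The fourth gives $\|X(B-V_1)\|_\F\le144\sigma\|XQ\|_\F$, which is \eqref{eq:data}.
\end{proof}

\subsection{Remarks on accuracy analysis}
\begin{itemize}
\item The outcome can be checked by the analyst.
Even if the assumed $\delta$ is too small, \eqref{eq:equiv} holds whenever \eqref{eq:Z} is defined, and $\|B-V_1\|_2$ equals the observable quantity $\|Z-U\|_2$.
\item Let $V$ be the PCA basis of the pooled data, and suppose that $\|P_i-VV^\T\|_2\le\delta/2$ for all $i$.
Then \eqref{eq:close} holds, and matching the principal vectors gives an orthogonal $O$ with $\|V_1-VO\|_2\le\delta$.
So \eqref{eq:op} also holds with $VO$ in place of $V_1$, and $\|XB-XVO\|_\F\le C\delta\sqrt{kL}\|X\|_\F$.
\end{itemize}

\section{Optimality analysis}\label{sec:lower}
\subsection{Definition of the optimal dimensionality}
A \emph{one-shot rule} of dimensionality $s$ specifies, for each user $i$, a matrix $F_i\in\R^{m\times s}$ as a measurable function of $V_i$ and a shared random seed.
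The seed is independent of the inputs and includes the anchor dataset and any private randomness.
Let $\mt^*$ be the least $s$ for which some rule has the following property.
For all $V_1,\dots,V_c$ satisfying \eqref{eq:close}, with probability at least $3/4$, there exist $G_i$ and $B$ satisfying \eqref{eq:equiv} and $\|B-V_1\|_2\le\varepsilon$.

Only the existence of $G_i$ is required, so a lower bound on $\mt^*$ applies to every analyst.
By Theorem~\ref{thm:criterion}(b), nonlinear alignment does not change $\mt^*$.
Allowing the rule to inspect $X_i$ does not help in the worst case either, since $X_i$ may be a function of $V_i$.

\subsection{Subspaces that most users retain}
Let $\nu\ge2$ and $\theta>0$.
Let $\cW_1(\cdot),\dots,\cW_\nu(\cdot)$ be measurable maps from $\R^{m\times k}$ to a finite set of subspaces of $\R^m$, each of dimension at most $s$.
For $M\in\R^{m\times k}$, write
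\[
  \cW_i=\cW_i(M+\theta\Xi_i),
\]
where the $\Xi_i$ are independent standard Gaussian matrices.
For a subspace $\cK$, define
\[
  \ell_M(\cK)=\frac1\nu\sum_{i=1}^\nu\E\bigl[\dim(\cK+\cW_i)-\dim\cW_i\bigr].
\]
This is the expected number of dimensions of $\cK$ that a random user loses.
The next lemma selects a chain of subspaces with small loss, with weights that vary slowly in $M$.
Let $\Phi$ be the standard normal distribution function.
We use one more known fact.
\begin{itemize}
\item[(F4)] If $\zeta$ is measurable with values in $[0,1]$, and is neither $0$ a.e.\ nor $1$ a.e., then $M\mapsto\Phi^{-1}(\E\zeta(M+\theta\Xi_1))$ is $1/\theta$-Lipschitz \cite[Lemma~2]{Sal}.
\end{itemize}

\begin{lemma}\label{lem:chain}
Let $0<p_0<1/2$ and $\tau=-\Phi^{-1}(p_0)$.
There are a finite family of subspaces $\cK$ and Lipschitz functions $\lambda_\cK(M)\ge0$ with $\sum_\cK\lambda_\cK=1$ such that the following hold.
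Call $\cK$ \emph{active} at $M$ if $\lambda_\cK(M)>0$.

{\rm (a)} An active $\cK$ has $\dim\cK\le2s$, and
\[
  \ell_M(\cK')-\ell_M(\cK)\ge p_0(\dim\cK'-\dim\cK)\quad\text{for all subspaces }\cK'\supset\cK.
\]

{\rm (b)} The active subspaces form a chain $\cK_0\subsetneq\dots\subsetneq\cK_J$.
For almost every $M$, the inactive weights have zero gradient, and
\[
  \Bigl\|\sum_{t=0}^j\nabla\lambda_{\cK_t}(M)\Bigr\|_\F\le\frac1{\theta\tau}\qquad(0\le j\le J).
\]
\end{lemma}

\begin{proof}
Define the \emph{type} of $\cK$ as the list consisting of $\dim\cK$ and the numbers $\dim(\cK+\cS)$, where $\cS$ ranges over the values of the maps $\cW_i(\cdot)$.
There are finitely many types, and the type of $\cK$ determines $\ell_M(\cK)$ for all $M$.

The number $\dim(\cK+\cS)-\dim\cS$ is the dimension of the image of $\cK$ in $\R^m/\cS$.
The image of an intersection lies in the intersection of the images.
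Therefore
\begin{equation}
  \ell_M(\cK+\cK')+\ell_M(\cK\cap\cK')\le\ell_M(\cK)+\ell_M(\cK').
  \label{eq:sub}
\end{equation}
For $\cK\subsetneq\cK'$, define the slope
\[
  \pi_M(\cK,\cK')=\frac{\ell_M(\cK')-\ell_M(\cK)}{\dim\cK'-\dim\cK}.
\]
It has the form $\E\zeta(M+\theta\Xi_1)$ with $0\le\zeta\le1$.
Put
\[
  a_\cK(M)=\max_{\cK'\subsetneq\cK}\pi_M(\cK',\cK),\qquad
  b_\cK(M)=\min_{\cK'\supsetneq\cK}\pi_M(\cK,\cK'),
\]
with $a_{\{0\}}=0$ and $b_{\R^m}=1$.

Fix $M$.
For $0<p<1$, let $\Psi_p(\cK)=p\dim\cK-\ell_M(\cK)$.
The inequalities $a_\cK<p<b_\cK$ say that $\cK$ has a strictly larger value of $\Psi_p$ than every other subspace comparable with it.
In that case, \eqref{eq:sub} gives, for any $\cK'\ne\cK$,
\[
  \Psi_p(\cK')\le\Psi_p(\cK+\cK')+\Psi_p(\cK\cap\cK')-\Psi_p(\cK)<\Psi_p(\cK).
\]
Thus $a_\cK<p<b_\cK$ if and only if $\cK$ is the unique maximizer of $\Psi_p$.

There are only finitely many distinct affine functions $p\mapsto\Psi_p(\cK)$.
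So, for all but finitely many $p$, all maximizers have the same dimension.
By \eqref{eq:sub}, the sum of two maximizers is a maximizer, so the maximizer is then unique.
The nonempty intervals $(a_\cK,b_\cK)$ therefore partition $(0,1)$, apart from finitely many points.

Let $\cK$ and $\cK'$ be the unique maximizers at $p<p'$.
If $\cK\not\subset\cK'$, then \eqref{eq:sub} gives the contradiction
\[
  p'<\pi_M(\cK',\cK+\cK')\le\pi_M(\cK\cap\cK',\cK)<p.
\]
Hence the maximizers increase with $p$.
A unique maximizer is also the only subspace of its type.
Thus only finitely many subspaces occur as unique maximizers when $M$ and $p$ vary, and we take these as our family.

Let $\psi(p)=\min\{1,(1+\Phi^{-1}(p)/\tau)_+\}$.
This function is continuous and nondecreasing, equals $0$ on $[0,p_0]$, and equals $1$ on $[1/2,1]$.
Set
\[
  \alpha_\cK=\psi(a_\cK),\qquad\beta_\cK=\psi(b_\cK),\qquad\lambda_\cK=(\beta_\cK-\alpha_\cK)_+.
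\]
By (F4), each $\psi(\pi_M(\cK,\cK'))$ is $1/(\theta\tau)$-Lipschitz in $M$; in the excluded cases it is constant.
The same bound holds for their maxima and minima $\alpha_\cK$ and $\beta_\cK$.
The partition of $(0,1)$ gives $\sum_\cK\lambda_\cK=1$.

An active $\cK$ satisfies $b_\cK>p_0$ and $a_\cK<1/2$.
The first inequality gives the slope bound in (a).
The second gives $\dim\cK-s\le\ell_M(\cK)\le\frac12\dim\cK$, so $\dim\cK\le2s$.

The active subspaces are unique maximizers, so they form a chain.
At $M$, we have $\alpha_{\cK_0}=0$ and $\alpha_{\cK_t}=\beta_{\cK_{t-1}}$ for $t\ge1$.
Lipschitz functions are differentiable almost everywhere, and two of them have equal gradients almost everywhere on the set where they are equal.
Apply this to the finitely many functions $0$, $\alpha_\cK$, $\beta_\cK$, $\beta_\cK-\alpha_\cK$ and $\lambda_\cK$.
For almost every $M$, the inactive weights have zero gradient, and the sum in (b) telescopes to $\nabla\beta_{\cK_j}(M)$.
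\end{proof}

Next, we show that few dimensions of the users' intersection lie outside an active subspace.

\begin{lemma}\label{lem:decay}
Fix $M$, a subspace $\cK$ active at $M$, and $l\le\nu$.
Then $\cT_l=\bigcap_{i\ne l}\cW_i$ satisfies
\[
  \E\bigl[\dim(\cK+\cT_l)-\dim\cK\bigr]\le2s\,e^{-p_0^2\nu/4}.
\]
\end{lemma}

\begin{proof}
We reveal some of the $\Xi_i$ with $i\ne l$, one at a time.
For the set $\mathcal I$ of revealed indices, put $\cK'=\bigcap_{i\in\mathcal I}(\cK+\cW_i)$ and $d=\dim\cK'-\dim\cK$.
We always have $\cK+\cT_l\subset\cK'$.
After an arbitrary first index, $d\le s$.
Revealing a further index $i$ decreases $d$ by
\[
  \dim\cK'-\dim\bigl(\cK'\cap(\cK+\cW_i)\bigr)=\dim(\cK'+\cW_i)-\dim(\cK+\cW_i).
\]
For every $i\le\nu$, let $\Delta_i\in[0,d]$ be the mean of this expression, with $\cK'$ fixed and a fresh copy of $\Xi_i$.
By Lemma~\ref{lem:chain}(a), $\sum_i\Delta_i\ge p_0\nu d$.

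As long as $|\mathcal I|+1\le p_0\nu/2$, some $i\notin\mathcal I\cup\{l\}$ therefore has $\Delta_i\ge p_0d/2$.
Reveal the smallest such index.
Its $\Xi_i$ is still standard Gaussian given the past, so the conditional mean of the new $d$ is at most $(1-p_0/2)d$.
The number of these steps is at least $p_0\nu/2-2$.
At the end, $\E d\le s\exp(p_0-p_0^2\nu/4)$, and $e^{p_0}<2$.
\end{proof}

\subsection{Lower bound for all one-shot rules}

\begin{theorem}\label{thm:lower}
Let $c\ge2$, $1\le k\le m$, $0\le\delta\le1$ and $0<\varepsilon\le1/16$.
With $\kappa=\min\{k,e^{\sqrt c}\}$,
\[
  \mt^*\ge\gamma\min\left\{m,\ k+\frac{\kappa mL\delta^2}{\varepsilon^2}\right\}.
\]
\end{theorem}

\begin{proof}
Consider a rule of dimensionality $s$ with the property defining $\mt^*$.
Since $B$ has rank $k$, we have $s\ge k$.
We may assume $\delta>0$ and $s\le m/100$; in particular, $k\le m/100$ and $m\ge100$.
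We may also assume $\delta\le\varepsilon$, because decreasing $\delta$ to $\varepsilon$ keeps the rule valid and leaves the minimum equal to $m$.
It suffices to prove $s\ge\gamma\kappa mL\delta^2/\varepsilon^2$.
Put
\[
  \nu=\min\{c,\lfloor e^m\rfloor\},\qquad\theta=\delta/32,\qquad\rho=4\varepsilon\sqrt{mk},\qquad p_0=\tfrac12\nu^{-1/8}.
\]
Then $L\le\log(2\nu)$ and $\kappa\le e^{\sqrt\nu}$.

\medskip\noindent\emph{Step 1: random inputs.}
Let $M,\Xi_1,\dots,\Xi_\nu$ be independent standard Gaussian $m\times k$ matrices, and let $M_i=M+\theta\Xi_i$.
Fix a finite $\delta/4$-net of the $k$-dimensional subspaces in the metric $\|P_\cS-P_{\cS'}\|_2$, with one orthonormal basis for each element.
For $i\le\nu$, let $V_i$ be the basis of the first element nearest to $\cR(M_i)$.
For $i>\nu$, let $V_i=V_1$.

By (F2) and $\nu\le e^m$, with probability at least $3/4$ all singular values of $M$ lie in $[\sqrt m/2,2\sqrt m]$ and all $\|\Xi_i\|_2\le4\sqrt m$.
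On this event,
\[
  \|P_{\cR(M_i)}-P_{\cR(M)}\|_2\le\theta\|\Xi_i\|_2/\sigma_{\min}(M)\le\delta/4.
\]
Hence $\|P_i-P_{\cR(M)}\|_2\le\delta/2$, and \eqref{eq:close} holds.
If the rule also succeeds, then $\|(I-P_\cW)V_1\|_2\le\varepsilon$, and so
\[
  \|(I-P_\cW)M\|_\F\le(\varepsilon+\delta/2)\|M\|_\F\le\rho.
\]
This has probability at least $9/16$.
We can therefore fix a seed for which it has probability at least $1/2$ over the inputs.

With this seed, $\cR(F_i)=\cW_i(M_i)$ for measurable maps $\cW_i(\cdot)$ with finitely many values.
The space $\cT=\bigcap_{i\le\nu}\cW_i(M_i)$ contains $\cW$, so
\begin{equation}
  \Pr\{\|(I-P_\cT)M\|_\F\le\rho\}\ge1/2.
  \label{eq:success}
\end{equation}
Let $\lambda_\cK$ and $\tau$ be given by Lemma~\ref{lem:chain} for these maps.

\medskip\noindent\emph{Step 2: integration by parts.}
Let $\chi(t)=\min\{1,(2-t/\rho)_+\}$.
The map $R\mapsto\chi(\|R\|_\F)R$ is $2$-Lipschitz, has norm at most $\rho$, and vanishes for $\|R\|_\F\ge2\rho$.
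Define
\[
  R_\cS=(I-P_\cS)M,\qquad\phi_\cS=\chi(\|R_\cS\|_\F)R_\cS,\qquad
  u=\sum_\cK\lambda_\cK(M)\,\phi_{\cK+\cT}.
\]
We regard $u$ as a function of $(M,M_1,\dots,M_\nu)$ and differentiate in $M$ with the $M_i$ fixed, so that $\cT$ is fixed.
The function $u$ is bounded and Lipschitz in $M$, uniformly in the $M_i$.
The joint density is proportional to
\[
  \exp\Bigl(-\tfrac12\|M\|_\F^2-\tfrac1{2\theta^2}\textstyle\sum_l\|M_l-M\|_\F^2\Bigr),
\]
whose logarithmic gradient in $M$ is $-M+\theta^{-1}\sum_l\Xi_l$.
Integration by parts and the product rule give
\begin{equation}
  T_1+T_2+T_3=0,
  \label{eq:stein}
\end{equation}
where
\begin{gather*}
  T_1=\E\sum_\cK\lambda_\cK\bigl(\operatorname{div}\phi_{\cK+\cT}-\langle\phi_{\cK+\cT},M\rangle\bigr),\\
  T_2=\E\sum_\cK\langle\nabla\lambda_\cK,\phi_{\cK+\cT}\rangle,\qquad
  T_3=\frac1\theta\sum_{l=1}^\nu\E\langle u,\Xi_l\rangle.
\end{gather*}

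\noindent\emph{Step 3: the term $T_1$.}
Let $\cK$ be active, $\cS=\cK+\cT$ and $t=\|R_\cS\|_\F$.
Then $\dim\cS\le3s\le m/4$.
Where $\chi(t)\ne0$, we have $t^2\le4\rho^2\le mk/4$.
Hence, almost everywhere,
\[
  \operatorname{div}\phi_\cS-\langle\phi_\cS,M\rangle
  =\bigl(k(m-\dim\cS)-t^2\bigr)\chi(t)+t\chi'(t)\ge\frac{mk}2\chi(t)-2.
\]
On the event in \eqref{eq:success}, $\chi(t)=1$ for every $\cK$.
Therefore
\begin{equation}
  T_1\ge mk/4-2\ge mk/5.
  \label{eq:T1}
\end{equation}

\noindent\emph{Step 4: the term $T_2$.}
Let $\cK_0\subsetneq\dots\subsetneq\cK_J$ be the active chain, so that $J\le2s$.
Write $R_j=R_{\cK_j+\cT}$ and $\phi_j=\phi_{\cK_j+\cT}$.
Almost everywhere, the gradients of the active weights sum to zero.
Summation by parts and Lemma~\ref{lem:chain}(b) give
\[
  \Bigl|\sum_\cK\langle\nabla\lambda_\cK,\phi_{\cK+\cT}\rangle\Bigr|
  \le\frac1{\theta\tau}\sum_{j<J}\|\phi_j-\phi_{j+1}\|_\F.
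\]
The subspaces are nested, so $\|R_j\|_\F$ is nonincreasing and
$\|R_j-R_{j+1}\|_\F^2=\|R_j\|_\F^2-\|R_{j+1}\|_\F^2$.
Among the indices with $\|R_j\|_\F\ge2\rho$, at most one contributes to the last sum, and it contributes at most $\rho$.
Over the other indices, $\sum_j\|R_j-R_{j+1}\|_\F^2\le4\rho^2$.
By the Cauchy--Schwarz inequality, they contribute at most $4\rho\sqrt J$.
Thus
\begin{equation}
  |T_2|\le\frac{7\rho\sqrt s}{\theta\tau}.
  \label{eq:T2}
\end{equation}

\noindent\emph{Step 5: the term $T_3$.}
Fix $l$, and condition on $M$ and all $\Xi_i$ with $i\ne l$.
Let $\cK$ be active, and put $d=\dim(\cK+\cT_l)-\dim\cK$.
The matrix $\phi_\cK$ is now fixed, so we may replace $\phi_{\cK+\cT}$ by $\phi_{\cK+\cT}-\phi_\cK$ in its expected inner product with $\Xi_l$.

This difference has norm at most $2\rho$, and it vanishes if $d=0$.
If $d\ge1$, it lies in the span of $R_\cK$ and the matrices with columns in $(\cK+\cT_l)\cap\cK^\perp$, because $\cT\subset\cT_l$.
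This span does not depend on $\Xi_l$ and has dimension at most $1+kd\le2kd$.
Projecting $\Xi_l$ onto it shows that the conditional mean of $\langle\phi_{\cK+\cT},\Xi_l\rangle$ is at most $2\rho\sqrt{2kd}$ in absolute value.

We average over the $\Xi_i$ using Lemma~\ref{lem:decay} and Jensen's inequality.
Summing with the weights $\lambda_\cK(M)$, averaging over $M$ and summing over $l$, we obtain
\begin{equation}
  |T_3|\le\frac{4\rho\sqrt s}\theta\,\nu\sqrt k\,e^{-\nu^{3/4}/32}.
  \label{eq:T3}
\end{equation}

\noindent\emph{Step 6: comparison of the terms.}
The number $\tau$ is positive for every $\nu\ge2$, and $\tau^2/\log\nu\to1/4$ as $\nu\to\infty$.
Hence $\tau\ge\gamma\sqrt L$.
Also,
\[
  \nu\sqrt{\kappa L}\,e^{-\nu^{3/4}/32}\le\nu\sqrt{\log(2\nu)}\,e^{\sqrt\nu/2-\nu^{3/4}/32}\le C.
\]
Since $\kappa\le k$, equations \eqref{eq:stein}--\eqref{eq:T3} yield
\[
  \frac{mk}5\le\frac{C\rho\sqrt s}\theta\sqrt{\frac k{\kappa L}}
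  =\frac{128\,C\varepsilon k\sqrt{ms}}{\delta\sqrt{\kappa L}}.
\]
Squaring gives $s\ge\gamma\kappa mL\delta^2/\varepsilon^2$.
\end{proof}

The two analyses together determine the optimal dimensionality.

\begin{theorem}\label{thm:main}
Let $1\le k\le m$, $c\ge\max\{2,\log^2k\}$, $0\le\delta\le1$ and $0<\varepsilon\le1/16$.
Then
\[
  \gamma\min\left\{m,\ k+\frac{kmL\delta^2}{\varepsilon^2}\right\}
  \le\mt^*\le
  C\min\left\{m,\ k+\frac{kmL\delta^2}{\varepsilon^2}\right\}.
\]
The upper bound holds for all $c\ge2$, with the $G_i$ computed from the anchor uploads by \eqref{eq:ls} and \eqref{eq:Z}.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since $\kappa=k$.
For the upper bound, if $\delta=0$, take $F_i=V_i$; then \eqref{eq:B} gives $B=V_1$.
Otherwise, let $s=\lceil C_1(k+kmL\delta^2/\varepsilon^2)\rceil$ for a large constant $C_1$.
If $s\le m/2$, then $\delta^2L\le1$, and Theorem~\ref{thm:upper} with $\mt=s$ gives $\|B-V_1\|_2\le\varepsilon$ with probability at least $3/4$.
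If $s>m/2$, each user completes $V_i$ to an orthogonal $m\times m$ matrix $F_i$.
Then $B=V_1$, and the dimensionality is $m=\min\{m,2s\}$.
\end{proof}

\subsection{Remarks on optimality analysis}
\begin{itemize}
\item Under the hypotheses of Theorem~\ref{thm:main} and for $k=o(m)$, a constant-factor increase in dimensionality suffices if and only if $\delta=O(\varepsilon/\sqrt{mL})$.
\item A dimensionality $o(m)$ then suffices if and only if $\delta=o(\varepsilon/\sqrt{kL})$.
The protection against collusion in \cite[Theorem~4]{IBYOS} comes from the discarded dimensions, so this also limits how much of that protection is compatible with exact equivalence.
We make no other claim about privacy.
\item For $2\le c<\log^2k$, our bounds differ by a factor of at most $O(ke^{-\sqrt c})$.
We have not closed this gap.
\end{itemize}

\section{Conclusions}
This paper extended the equivalence of collaborative and centralized data analysis from users with identical subspaces to users with nearby subspaces.

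The accuracy analysis showed that appending correlated random columns to the preferred reductions restores exact equivalence, and bounded the resulting change in the reduction.
The optimality analysis showed that the dimensionality of this construction has the best possible order in $m$, $k$, $c$, $\delta$ and $\varepsilon$ when $c\ge\max\{2,\log^2k\}$.

These results concern dimensionality in exact arithmetic.
The constants are not optimized, the rejection sampler can need exponentially many trials, and no numerical evaluation was made.
The case $c<\log^2k$ and nonlinear maps on the user side are left for future study.

\begin{thebibliography}{99}
\bibitem{AS} O.~Angel, Y.~Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{Bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, J.~Sorrell, Stability is stable: connections between replicability, privacy, and adaptive generalization, in: Proc.\ STOC, 2023.
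\bibitem{CWZ} T.~T.~Cai, Y.~Wang, L.~Zhang, Score attack: a lower bound technique for optimal differentially private learning, preprint, 2023.
\bibitem{DS} K.~R.~Davidson, S.~J.~Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol.~I, North-Holland, 2001.
\bibitem{Fuj} S.~Fujishige, Theory of principal partitions revisited, in: Research Trends in Combinatorial Optimization, Springer, 2009.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson, J.~A.~Tropp, Finding structure with randomness, SIAM Review 53 (2011) 217--288.
\bibitem{HN} G.~Harder, M.~S.~Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, Math.\ Ann.\ 212 (1975) 215--248.
\bibitem{Hol} T.~Holenstein, Parallel repetition: simplification and the no-signaling case, Theory of Computing 5 (2009) 141--172.
\bibitem{Hop} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, C.~Ye, Replicability in high dimensional statistics, in: Proc.\ FOCS, 2024.
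\bibitem{IBYOS} A.~Imakura, A.~Bogdanova, T.~Yamazoe, K.~Omote, T.~Sakurai, Accuracy and privacy evaluations of collaborative data analysis, arXiv:2101.11144.
\bibitem{IS} A.~Imakura, T.~Sakurai, Data collaboration analysis framework using centralization of individual intermediate representations for distributed data sets, ASCE-ASME J.\ Risk Uncertain.\ Eng.\ Syst.\ A 6 (2020).
\bibitem{IYS} A.~Imakura, X.~Ye, T.~Sakurai, Collaborative data analysis: non-model sharing-type machine learning for distributed data, in: Proc.\ PKAW 2020, Springer, 2021.
\bibitem{KTI} Y.~Kawakami, Y.~Takano, A.~Imakura, New solutions based on the generalized eigenvalue problem for the data collaboration analysis, preprint, 2024.
\bibitem{KT} J.~Kleinberg, \'E.~Tardos, Approximation algorithms for classification problems with pairwise relationships, J.\ ACM 49 (2002) 616--639.
\bibitem{SDPI} Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities, arXiv:2612.46744.
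\bibitem{GDP} K.~Nosaka, Y.~Suetake, Y.~Takano, Y.~Okada, A.~Yoshise, Geometric data perturbation with noisy-anchor alignment for privacy-preserving collaborative learning, arXiv:2608.18749.
\bibitem{ODC} K.~Nosaka, Y.~Suetake, Y.~Takano, A.~Yoshise, Data collaboration analysis with orthonormal basis selection and alignment, arXiv:2403.02780.
\bibitem{Sal} H.~Salman, G.~Yang, J.~Li, P.~Zhang, H.~Zhang, I.~Razenshteyn, S.~Bubeck, Provably robust deep learning via adversarially trained smoothed classifiers, in: Proc.\ NeurIPS, 2019.
\bibitem{SKS} M.~S{\o}rensen, C.~I.~Kanatsoulis, N.~D.~Sidiropoulos, Generalized canonical correlation analysis: a subspace intersection approach, arXiv:2003.11205.
\bibitem{Kernel} Y.~Suetake, Y.~Kawakami, S.~Ikeda, Y.~Takano, Nonlinear data integration via kernel methods for data collaboration analysis, arXiv:2605.27219.
\bibitem{Ver} R.~Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge University Press, 2012.
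\end{thebibliography}

\end{document}
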